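\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\trace}{\mathsf{Tr}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\de}{d_{\textup{eff}}}
\newcommand{\Nys}{\textsc{Nys}}
\newcommand{\tO}{\widetilde O}
\newcommand{\op}{\textup{op}}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Fast Tuning of Kernel Ridge Regression\\ With Statistical Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sketching reduces the cost of kernel ridge regression to about $n\,\de(\lambda)$ kernel evaluations, provided that the regularization parameter $\lambda$ is supplied. We determine the cost when $\lambda$ has to be found. For every kernel matrix and every signal, given only the noise level, our algorithm competes with optimally tuned exact kernel ridge regression using $\tO(nd_*+n^{5/4})$ kernel evaluations. Here $d_*$ is the effective dimensionality plus the normalized squared bias at the best $\lambda$. If the noise level is unknown and the search is limited to effective dimensionality $D$, the cost is $\tO(nd_*+n\sqrt D+D^2)$, whereas cross-validation pays $nD$. We prove that both bounds are optimal up to logarithmic factors among all adaptive algorithms. The saving comes from testing for unexplained signal on subsamples too small to estimate it. As a consequence, under the usual source and capacity conditions, one can attain the optimal rate for an unknown smoothness at essentially the cost of a Nystr\"om method that is told the smoothness. We show that no method reading whole columns of the kernel matrix can do this.
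\end{abstract}

\section{Introduction}

We study how much of an $n\times n$ kernel matrix must be read in order to predict as well as kernel ridge regression (KRR) with the best regularization parameter. Earlier work treats the two halves of this question separately. On the \emph{algorithmic} side, $\lambda$ is given and the goal is to approximate the corresponding estimator quickly. Following Bach~\cite{bach}, El Alaoui and Mahoney~\cite{em} showed that a number of columns nearly proportional to the effective dimensionality $\de(\lambda)$ preserves the risk up to a factor $1+\epsilon$, when the columns are drawn according to their ridge leverage scores. Musco and Musco~\cite{mm} found such columns with $\tO(n\de(\lambda))$ kernel evaluations. Lower bounds for a given $\lambda$ appear in \cite{cms,fwy}. On the \emph{statistical} side, the goal is to choose $\lambda$ from the data, and the kernel matrix is usually taken to be available.

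These two lines of work do not combine into a fast method. The quantity $\de(\lambda)$ is small only when $\lambda$ is large, and to learn that a large $\lambda$ is adequate one must rule out the small ones. In the experiments of \cite{em}, $\lambda$ comes from cross-validation, whose cost lies outside the guarantees. Validating a path of Nystr\"om estimators, as in \cite{rcr}, costs at least $nD$, where $D$ is the dimensionality of the \emph{largest} model tried. Early stopping rules aim to avoid large models; see \cite{bhr,cw} for residual-based rules and \cite{lin,wcw} for rules that compare successive estimators. However, Blanchard, Hoffmann and Rei\ss{}~\cite{bhr} showed for truncated SVD that, even with a known noise level, residual-based stopping cannot in general match an oracle using far fewer than $\sqrt n$ components. For a Nystr\"om method this suggests a floor of $n^{3/2}$ kernel evaluations.

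In this paper we show that this floor is real for every method that reads whole columns, and that it can be broken by reading the matrix differently. With a known noise level, the number of kernel evaluations needed to compete with all values of $\lambda$ is
\[
\widetilde\Theta\big(nd_*+n^{5/4}\big),
\]
where $d_*$ is the \emph{oracle dimensionality} of Definition~\ref{def:oracle}. The algorithm does not know $d_*$, and it assumes nothing about the eigenvalues of the matrix, its eigenvectors or the signal. With an unknown noise level, the number needed to compete with all $\lambda$ such that $\de(\lambda)\le D$ is, for $d_*\le D$,
\[
\widetilde\Theta\big(nd_*+n\sqrt D+D^2\big).
\]
With neither a noise level nor a cap $D$, a constant fraction of the matrix must be read. To our knowledge these are the first matching upper and lower bounds for KRR that include the cost of tuning.

The upper bounds rest on a gap between estimating and testing. A model of dimension $D$ is worth fitting only if it explains signal energy of order $D\sigma^2$, but energy of order $\sqrt D\sigma^2$ in that model can already be detected. We can therefore discard all but a fraction $1/\sqrt D$ of the points and still see whether the model would help. This gap is classical for linear regression with a regular random design \cite{itv}. Kong and Valiant~\cite{kv} used it to estimate learnability from few samples, and Foster, Krishnamurthy and Luo~\cite{fkl} used it for model selection in contextual bandits. Our task is to make it work for an arbitrary kernel matrix, for which so small a uniform subsample need not give any spectral approximation. Other approaches to fast model selection fit the candidates on subsamples \cite{kpb} or divide a prescribed budget among them \cite{adbl}. Our benchmark is the best estimator on the \emph{full} sample, and the budget is found by the algorithm.

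One consequence concerns the standard setting of polynomial eigenvalue decay and a signal of unknown smoothness. Throughout the usual range of source conditions for KRR, $\sqrt D$ is smaller than the number of columns used by the optimally tuned Nystr\"om method. Adaptation then costs only logarithmic factors. In contrast, any rate-optimal method that reads whole columns must pay the price of the roughest class, even on the smoothest signals (Section~\ref{sec:poly}).

\section{Preliminaries and notation}

We use the fixed design model of \cite{bach,em}. The kernel matrix $K\in\R^{n\times n}$, $n\ge2$, is positive semi-definite with eigenvalues $\mu_1\ge\dots\ge\mu_n$, and the responses are
\[
y=f+\sigma\xi,\qquad \xi\sim N(0,I),\qquad \sigma>0 .
\]
The signal $f\in\R^n$ is arbitrary. An algorithm receives $y$ and may query entries of $K$, adaptively and at random. Each query is one \emph{kernel evaluation}.

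We do not normalize by $n$, so our $\lambda$ and our risks are $n$ times those of \cite{em}. Let $H^K_\lambda=K(K+\lambda I)^{-1}$, extended by continuity to $\lambda\in\{0,\infty\}$. The KRR estimator is $H^K_\lambda y$. Its squared bias, risk and effective dimensionality are
\[
b_K(\lambda)=\|(I-H^K_\lambda)f\|^2,\qquad
\risk_K(\lambda)=b_K(\lambda)+\sigma^2\|H^K_\lambda\|_F^2,\qquad
\de(\lambda)=\trace(H^K_\lambda).
\]
The bias increases with $\lambda$, while the variance and $\de$ decrease. We define $H^L_\lambda$, $b_L$ and $\risk_L$ in the same way for another matrix $L$; the symbol $\de$ always refers to $K$. We write $t_m(K)=\sum_{j>m}\mu_j$. For a set $S$ of indices, $v_S$ and $K_{SS}$ denote restrictions.

Throughout, $\epsilon,\delta\in(0,1/10]$ and $\ell=\log(n/\delta)$. The letter $C$ denotes an absolute constant that may change from line to line, and $\tO$ hides factors polynomial in $\ell$ and $1/\epsilon$.

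The Nystr\"om approximation on a set $J$ of columns is $L=K_{\cdot J}K_{JJ}^\dagger K_{J\cdot}$. It satisfies $0\preceq L\preceq K$. We use recursive ridge leverage score sampling, in its fixed sample size form, as a subroutine.

\begin{fact}[Musco and Musco \cite{mm}]\label{fact:mm}
There are a constant $C_0\ge1$ and a randomized procedure $\Nys(K,m)$ with the following property. Given a positive semi-definite matrix $K$ of order $N\le n$ and an integer $m\ge1$, it reads $\tO(Nm)$ entries, performs $\tO(Nm^2)$ arithmetic operations, and returns in factored form a Nystr\"om approximation $L$ on at most $C_0m\ell$ columns. With probability at least $1-e^{-10\ell}$,
\[
K-L\preceq \frac{t_m(K)}{m}\,I .
\]
\end{fact}
\noindent A run that would exceed these resources is stopped and counted as a failure. If $m\ge N$, the procedure returns $K$.

\section{Revisiting prior work and new results}

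We first identify a quantity that decides whether a smaller $\lambda$ can help (Section~\ref{sec:struct}), and we show that it remains visible on a uniform subsample (Section~\ref{sec:conc}). We then define the oracle dimensionality (Section~\ref{sec:def}), and give the algorithm (Section~\ref{sec:alg}) and the lower bounds (Section~\ref{sec:lower}). The proofs are in the appendix.

\subsection{A structural result}\label{sec:struct}

A sketch that is accurate at level $\lambda_0$ can replace $K$ at every larger level. The next deterministic statement adds a condition under which it also competes with a smaller level.

\begin{thm}\label{thm:struct}
Let $\lambda_0\ge0$ and $0\preceq L\preceq K\preceq L+\epsilon\lambda_0I$. Put
\[
u=(I-H^L_{\lambda_0})f,\qquad G(\lambda)=u^\top H^K_\lambda u .
\]
\begin{enumerate}
\item If $\lambda\ge\lambda_0$, then $b_L(\lambda)\le(1+\epsilon)^2b_K(\lambda)$ and $\risk_L(\lambda)\le(1+\epsilon)^2\risk_K(\lambda)$.
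\item If $0<\lambda<\lambda_0$ and $G(\lambda)\le\epsilon\big(\|u\|^2+\sigma^2\de(\lambda)\big)$, then
\[
\risk_L(\lambda_0)\le(1+10\epsilon)\risk_K(\lambda)+4\epsilon\sigma^2\de(\lambda).
\]
\end{enumerate}
\end{thm}

The first part is the perturbation argument of \cite{bach,em,mm}. In the second, $u$ is the signal left unexplained by the sketch, and $G(\lambda)$ measures how much of it KRR could recover at level $\lambda$. It is a noiseless version of the smoothed discrepancy of \cite{bm,cw}. Approximating it with a sketch of all of $K$ would cost about $n\de(\lambda)$ evaluations, which is the cost we want to avoid.

\subsection{A concentration bound on subsampled projections}\label{sec:conc}

\begin{thm}\label{thm:sub}
Let $u\in\R^n$, $\lambda>0$, $\pi\in(0,1]$ and $G=u^\top H^K_\lambda u>0$. Suppose that $u=u'+u''$ and that the integer $m$ satisfy
\begin{equation}\label{eq:hyp}
\|u'\|_\infty^2\le10^{-6}\pi G,\qquad \|u''\|^2\le10^{-6}G,\qquad m\ge10^6\,\de(\lambda)\frac{\|u\|^2}{G}.
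\end{equation}
Let $S$ contain each index independently with probability $\pi$. With probability at least $0.95$, the following holds for every matrix $L'$ with $0\preceq K_{SS}-L'\preceq \frac{t_m(K_{SS})}{m}I$: the orthogonal projection $P$ onto the range of $L'$ satisfies
\[
\|Pu_S\|^2\ge\frac{\pi G}{400}.
\]
\end{thm}

\noindent\textbf{Remarks:} 1. There is no condition on the leverage scores. The guarantee of \cite{bach} for uniform sampling needs a sample as large as the maximal degrees of freedom, which can be $n$. We avoid this because we need only a one-sided statement about one vector. Removing points may make a signal look easier to fit than it is. Such an error can delay the algorithm, but only while $\|u\|$ is large, and this cannot last much beyond the oracle dimensionality.

2. The splitting in \eqref{eq:hyp} is needed because a subsample misses a signal carried by a few coordinates. Such a signal is visible directly in the residuals.

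\subsection{An extended definition of effective dimensionality}\label{sec:def}

\begin{definition}\label{def:oracle}
The oracle dimensionality of the instance $(K,f,\sigma)$ is
\[
d_*=\min_{\lambda\in[0,\infty]}\Big\{\de(\lambda)+\frac{b_K(\lambda)}{\sigma^2}\Big\}.
\]
\end{definition}

If $\lambda_*$ minimizes the risk, and the squared bias at $\lambda_*$ is at most a constant times the variance, then $d_*=O(\de(\lambda_*))$. In this usual situation, $nd_*$ is at most the order of the cost of one Nystr\"om fit by a user who knows $\lambda_*$.

\subsection{Main algorithmic result: competing with the best regularization parameter}\label{sec:alg}

The algorithm doubles the size of a sketch until the residuals pass a collection of tests. Let $C_1,C_2,C_3$ be absolute constants, each sufficiently large relative to the preceding ones. Let $k_0$ be the least power of two above $C_3\ell^2/\epsilon^3$, and let $D_{\max}=\epsilon^2n/(C_3\ell)$.

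\paragraph{Algorithm:}
\begin{itemize}
\item \textbf{Inputs}: $y$, query access to $K$, $\epsilon$, $\delta$, and either (a) a cap $D\in[k_0,D_{\max}]$ or (b) the noise level $\sigma$.
\item \textbf{Output}: an estimate $\hat f$ of $f$.
\item[] For $k=k_0,2k_0,4k_0,\dots$, perform steps 1 to 5.
\item[1.] In case (b), set $D=C_3(k+\sqrt{n\ell})/\epsilon$. If this exceeds $D_{\max}$, read all of $K$, set $L=K$, $\lambda_k=0$, $\hat\sigma=\sigma$, and go to step 6.
\item[2.] Compute $L^0=\Nys(K,k)$, $\lambda_k=\trace(K-L^0)/k$ and $L=\Nys(K,\lceil C_0k\ell/\epsilon\rceil)$. Set
\[
H=H^L_{\lambda_k},\qquad r=(I-H)y,\qquad \hat\sigma^2=\|r\|^2/\|I-H\|_F^2 .
\]
\item[3.] Raise an alarm if $\sum_i r_i^2\,\mathbf 1\{r_i^2>C_1\ell\hat\sigma^2\}>10^{-8}\epsilon k\hat\sigma^2$. In case (b), also raise an alarm if $\|r\|^2-\sigma^2\|I-H\|_F^2>\epsilon\sigma^2D/4$.
\item[4.] For each power of two $q$ with $k/2\le q<2D$, set
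\[
\pi=C_2\ell\Big(\frac1{\epsilon^{3/2}\sqrt q}+\frac q{\epsilon^2n}\Big),\qquad m=\lceil10^6q/\epsilon\rceil,
\]
and run $\lceil20\ell\rceil$ independent trials. A trial draws $S$ by keeping each index with probability $\pi$, finds the projection $P$ onto the range of $\Nys(K_{SS},m)$, and computes
\[
Q=\|Pr_S\|^2-\hat\sigma^2\|P(I-H)_{S\cdot}\|_F^2 .
\]
Raise an alarm if $Q>10^{-4}\pi\epsilon q\hat\sigma^2$ in more than half of the trials.
\item[5.] If no alarm was raised at this value of $k$, or if $k\ge4D$, go to step 6.
\item[6.] Let $p$ be the rank of $L$. Let $\Lambda$ consist of $\lambda_k$ and of all $\lambda\in[\lambda_k,\infty]$ such that $2p\nu/(\nu+\lambda)$ is an integer for some nonzero eigenvalue $\nu$ of $L$. Return $\hat f=H^L_{\hat\lambda}y$, where $\hat\lambda$ minimizes over $\Lambda$ Mallows' criterion \cite{mallows}
\[
\mathrm{Crit}(\lambda)=\|(I-H^L_\lambda)y\|^2+2\hat\sigma^2\trace(H^L_\lambda).
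\]
\end{itemize}

\begin{thm}\label{thm:main}
For every $K$, $f$ and $\sigma$, the following holds with probability at least $1-\delta$. The output satisfies
\begin{equation}\label{eq:oracle}
\|\hat f-f\|^2\le(1+C\epsilon)\risk_K(\lambda)+C\epsilon\sigma^2\de(\lambda)+\frac{C\sigma^2\ell}{\epsilon}
\end{equation}
for all $\lambda>0$ with $\de(\lambda)\le D$ in case (a), and for all $\lambda>0$ in case (b). The number of kernel evaluations is
\[
\textup{(a)}\quad\tO\big(n\min(d_*,D)+n\sqrt D+D^2\big),\qquad\qquad
\textup{(b)}\quad\tO\big(nd_*+n^{5/4}\big).
\]
\end{thm}

\paragraph{Running time:} With standard dense linear algebra, the remaining arithmetic is $\tO(n\min(d_*,D)^2+nD^{3/2}+D^3)$ in case (a) and $\tO(nd_*^2+n^{7/4})$ in case (b). A single Nystr\"om fit of size $D$ takes order $nD^2$ operations with the same tools.

\medskip
\noindent\textbf{Remarks:} 1. The output is an ordinary Nystr\"om estimator. The subsamples only decide when its size is sufficient.

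2. Suppose that $\de(\lambda_*)\le\kappa\|H^K_{\lambda_*}\|_F^2$ at the optimal parameter, as happens with a constant $\kappa$ for regularly decaying spectra. Then \eqref{eq:oracle} gives the ratio $1+C(1+\kappa)\epsilon$ to $\min_\lambda\risk_K(\lambda)$, up to the logarithmic remainder. This is a guarantee of the type proved in \cite{em}, with the best $\lambda$ in place of a given one.

\subsection{Main lower bound: the cost of tuning is unavoidable}\label{sec:lower}

Our lower bounds hold under a weaker requirement than \eqref{eq:oracle}. Call an algorithm \emph{$(A,D)$-accurate} if on every instance, with probability at least $0.9$,
\[
\|\hat f-f\|^2\le A\inf\big\{\risk_K(\lambda)+\sigma^2\de(\lambda)+\sigma^2\log n:\ \lambda>0,\ \de(\lambda)\le D\big\}.
\]
Taking $D=n$ removes the cap, and accuracy for one cap implies accuracy for all smaller caps. A \emph{column algorithm} may read the diagonal of $K$, and otherwise reads only whole columns. It may choose them adaptively using $y$, and it may process them in any way.

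\begin{thm}\label{thm:lower}
For every $A\ge1$ there is $c>0$ such that the following holds whenever $n\ge1/c$ and $\log n\le D\le cn$. Consider any $(A,D)$-accurate algorithm.
\begin{enumerate}
\item Even if it is given $\sigma$, there is an instance with $d_*\le D$ on which it reads at least $cnD$ entries with probability at least $1/2$.
\item Suppose that it is not given $\sigma$, or that $D\le c\sqrt n$. Then there is an instance with $f=0$, and hence $d_*=0$, on which with probability at least $1/2$ it reads at least
\[
c\Big(\frac{n\sqrt D}{\log n}+D^2\Big)
\]
entries, and at least $cD$ columns if it is a column algorithm.
\end{enumerate}
\end{thm}

The first part parallels the bound of \cite{fwy} for approximating the KRR coefficients. The second part is the price of tuning: it is paid on an instance where there is nothing to fit. Table~\ref{tab} combines the results. Its first row uses part 2 with $D=c\sqrt n$, and its last row uses $D=cn$.

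\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
side information & all algorithms & column algorithms\\ \hline
noise level $\sigma$ & $\widetilde\Theta(nd+n^{5/4})$ & $\Omega(nd+n^{3/2})$\\ \hline
cap $D\ge d$ & $\widetilde\Theta(nd+n\sqrt D+D^2)$ & $\Omega(nD)$\\ \hline
none & $\Omega(n^2)$ & $\Omega(n^2)$\\ \hline
\end{tabular}
\caption{\small Kernel evaluations used on the worst instance with $d_*\le d$ by an algorithm that is accurate on all instances, for $\log n\le d\le cn$ and $k_0\le D\le \min(D_{\max},cn)$.}
\label{tab}
\end{table}

\section{Application to polynomial eigenvalue decay}\label{sec:poly}

Fix $\gamma\in(0,1)$. For $\alpha\in[1/2,1]$, let $\mathcal C_\alpha$ be the class of instances with $\sigma=1$ that satisfy the capacity and source conditions
\[
\mu_j/n\le j^{-1/\gamma}\ \text{ for all }j,\qquad f=(K/n)^\alpha w\ \text{ with }\|w\|^2\le n .
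\]
These are fixed design versions of the assumptions of \cite{rcr}. The value $\alpha=1/2$ corresponds to the unit ball of the reproducing kernel Hilbert space, and KRR saturates at $\alpha=1$. Put
\[
D_\alpha=n^{\gamma/(2\alpha+\gamma)} .
\]
The optimal rate $n^{-2\alpha/(2\alpha+\gamma)}$ for the mean squared error corresponds to $\|\hat f-f\|^2=O(D_\alpha)$. A Nystr\"om method that is told $\alpha$ attains it with $\tO(nD_\alpha)$ kernel evaluations.

\begin{thm}\label{thm:poly}
Let $A\ge1$ and let $n$ be sufficiently large. Constants may depend on $\gamma$ and $A$.
\begin{enumerate}
\item There is one algorithm, given neither $\alpha$ nor $\sigma$, with the following property. For every $\alpha\in[1/2,1]$ and every instance in $\mathcal C_\alpha$, with probability at least $0.9$, it achieves $\|\hat f-f\|^2=O(D_\alpha)$ using $\tO(nD_\alpha)$ kernel evaluations.
\item Suppose that a column algorithm achieves $\|\hat f-f\|^2\le AD_{1/2}$ with probability at least $0.9$ on every instance in $\mathcal C_{1/2}$. Then there is an instance belonging to all the classes $\mathcal C_\alpha$ on which it uses $\Omega(nD_{1/2})$ kernel evaluations with probability at least $1/2$.
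\end{enumerate}
\end{thm}

For example, take eigenvalues decaying as $j^{-2}$, as for the first-order Bernoulli kernel, and $\alpha=1$. Our algorithm uses $\tO(n^{6/5})$ evaluations, while an adaptive column algorithm needs $\Omega(n^{4/3})$. As $\gamma\to1$, the two exponents tend to $4/3$ and $3/2$.

\section{Conclusion}

We determined, up to logarithmic factors, the number of kernel evaluations needed to compete with optimally tuned kernel ridge regression. It is the cost of fitting a model of the oracle dimensionality, plus the much smaller cost of testing the larger models. Achieving it requires reading partial columns.

Several questions remain. We did not optimize the constants or the dependence on $\epsilon$, and we do not know whether the term $\epsilon\sigma^2\de(\lambda)$ in \eqref{eq:oracle} can be removed at the same cost. The matrices behind Theorem~\ref{thm:lower} have a large spectral gap, so testing may be cheaper for spectra without one. Finally, our guarantees concern one kernel and the fixed design risk. It would be useful to extend them to the choice of the bandwidth and to out-of-sample prediction.

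\appendix

\section{Proof of Theorem~\ref{thm:struct}}

For $0<\lambda<\infty$, let $v_K=(I-H^K_\lambda)f$ and $v_L=(I-H^L_\lambda)f$. The resolvent identity gives
\[
v_L-v_K=(L+\lambda I)^{-1}(K-L)v_K=(K+\lambda I)^{-1}(K-L)v_L .
\]
For $\lambda\ge\lambda_0$ it follows that
\begin{equation}\label{eq:res}
\|v_L-v_K\|\le\epsilon\min(\|v_K\|,\|v_L\|).
\end{equation}
Since $L\preceq K$, each eigenvalue of $L$ is at most the corresponding eigenvalue of $K$, so $\|H^L_\lambda\|_F\le\|H^K_\lambda\|_F$. This proves part 1 for $0<\lambda<\infty$. The case $\lambda=\infty$ is trivial, and $\lambda=0$ forces $L=K$.

For part 2, let $\bar u=(I-H^K_{\lambda_0})f$. The contractions $I-H^K_{\lambda_0}$ and $I-H^K_\lambda$ commute, so $\|(I-H^K_\lambda)\bar u\|^2\le b_K(\lambda)$. Also $\|u-\bar u\|\le\epsilon\|u\|$ by \eqref{eq:res}. Hence
\[
\|u\|^2-2G(\lambda)\le\|(I-H^K_\lambda)u\|^2\le\big(\sqrt{b_K(\lambda)}+\epsilon\|u\|\big)^2\le(1+\epsilon)b_K(\lambda)+2\epsilon\|u\|^2 .
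\]
The assumption on $G(\lambda)$ now gives $(1-4\epsilon)\|u\|^2\le(1+\epsilon)b_K(\lambda)+2\epsilon\sigma^2\de(\lambda)$. Therefore
\[
b_L(\lambda_0)=\|u\|^2\le(1+10\epsilon)b_K(\lambda)+4\epsilon\sigma^2\de(\lambda).
\]
We conclude using $\|H^L_{\lambda_0}\|_F\le\|H^K_{\lambda_0}\|_F\le\|H^K_\lambda\|_F$. \qed

\section{Proof of Theorem~\ref{thm:sub}}

\begin{lemma}\label{lem:tail}
If $0\le\lambda<\infty$ and $m\ge2\de(\lambda)$, then $t_m(K)\le2\lambda\de(\lambda)$.
\end{lemma}
\begin{proof}
Each eigenvalue above $\lambda$ contributes more than $1/2$ to $\de(\lambda)$, so $\mu_j\le\lambda$ for $j>m$. Every such nonzero eigenvalue satisfies $\mu_j\le2\lambda\mu_j/(\mu_j+\lambda)$. Sum over $j>m$.
\end{proof}

Let $Z=K^{1/2}$, $w=Z(K+\lambda I)^{-1}u$ and $g=Zw=H^K_\lambda u$. Then
\[
\langle u,g\rangle=G\le\|u\|^2,\qquad\|g\|^2\le G,\qquad\|w\|^2\le G/\lambda .
\]
In particular \eqref{eq:hyp} implies $m\ge2\de(\lambda)$. Let $\Pi$ project onto the top $m$ eigenvectors of $K$ (with $\Pi=I$ if $m\ge n$). Since $K_{SS}=Z_{S\cdot}Z_{S\cdot}^\top$, we have $t_m(K_{SS})\le\|Z_{S\cdot}(I-\Pi)\|_F^2$. The right side has mean $\pi t_m(K)\le2\pi\lambda\de(\lambda)$.

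By Markov's inequality, each of the following fails with probability at most $0.01$:
\begin{gather*}
\|g_S\|^2\le100\pi G,\qquad\|u_S\|^2\le100\pi\|u\|^2,\qquad t_m(K_{SS})\le200\pi\lambda\de(\lambda),\\
|\langle u''_S,g_S\rangle|\le100\pi\|u''\|\sqrt G\le0.1\pi G .
\end{gather*}
The variable $\langle u'_S,g_S\rangle$ has mean $\pi(G-\langle u'',g\rangle)\ge0.999\pi G$ and variance at most $\pi\|u'\|_\infty^2G\le10^{-6}\pi^2G^2$. By Chebyshev's inequality it is at least $0.989\pi G$, except with probability $0.01$. Assume that all five bounds hold. Then $\langle u_S,g_S\rangle\ge0.88\pi G$.

Because $(I-P)L'=0$,
\[
\|(I-P)Z_{S\cdot}\|_\op^2=\|(I-P)(K_{SS}-L')(I-P)\|_\op\le\frac{200\pi\lambda\de(\lambda)}m .
\]
Using $g_S=Z_{S\cdot}w$ and the last condition in \eqref{eq:hyp}, we get
\[
\langle u_S,(I-P)g_S\rangle^2\le100\pi\|u\|^2\cdot\frac{200\pi\de(\lambda)G}{m}\le0.02\,\pi^2G^2 .
\]
Thus $\langle Pu_S,g_S\rangle\ge\pi G/2$, and the Cauchy--Schwarz inequality gives
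\[
\|Pu_S\|^2\ge\frac{(\pi G/2)^2}{100\pi G}=\frac{\pi G}{400}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:main}}

Call each value of $k$ at which step 2 can be reached a \emph{stage}. At every stage, $k_0\le k<8D\le8D_{\max}$. For $C_3$ large, this ensures that $\pi\le1$, that $q\le n$, that $2C_0k\ell\le\epsilon n$, and that $\ell/n$ is smaller than any prescribed constant. We may draw the sketches and subsamples of all stages in advance. They are independent of $\xi$. At a given stage we write $u=(I-H)f$ and $G(\lambda)=u^\top H^K_\lambda u$.

\paragraph{The sketch at one stage.}
\begin{lemma}\label{lem:stage}
If both calls to $\Nys$ in step 2 succeed, then
\[
\textup{(i)}\ \ K-L\preceq\epsilon\lambda_kI,\qquad
\textup{(ii)}\ \ \trace(H)\le\epsilon n,\qquad
\textup{(iii)}\ \ \de(\lambda)\le k/4\ \Rightarrow\ \lambda\ge\lambda_k .
\]
\end{lemma}
\begin{proof}
Let $s\le C_0k\ell$ be the rank of $L^0$. Weyl's inequality gives $t_s(K)\le\trace(K-L^0)=k\lambda_k$. The size parameter of $L$ is at least $\max(s,k/\epsilon)$, which proves (i). Separating the top $s$ eigenvalues gives $\trace(H)\le\de(\lambda_k)\le s+k\le\epsilon n$, which is (ii). Finally, the $j$-th eigenvalue of $K-L^0$ is at most $\min(t_k(K)/k,\mu_j)$, so $k\lambda_k\le2t_k(K)$. If $\lambda<\infty$ and $\de(\lambda)\le k/4$, Lemma~\ref{lem:tail} bounds this by $4\lambda\de(\lambda)\le k\lambda$.
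\end{proof}

Call $\lambda$ a \emph{witness} at stage $k$ if
\[
0<\lambda<\lambda_k,\qquad\de(\lambda)\le D,\qquad G(\lambda)>\epsilon\big(\|u\|^2+\sigma^2\de(\lambda)\big).
\]
This depends on the two sketches of step 2, but not on $\xi$ or on the subsamples. If there is a witness, fix one. Its \emph{scale} is the power of two $q$ with $q/2<\de(\lambda)\le q$. By Lemma~\ref{lem:stage}(iii) we have $k/2\le q<2D$, so this scale occurs in step 4.

\paragraph{A good event.}
For a fixed vector $v$ and symmetric matrix $B$, the Gaussian tail bound and the Hanson--Wright inequality \cite{rv} show that, with probability at least $1-e^{-10\ell}$,
\begin{equation}\label{eq:hw}
|\langle v,\xi\rangle|\le C\sqrt\ell\,\|v\|,\qquad|\xi^\top B\xi-\trace(B)|\le C\big(\sqrt\ell\,\|B\|_F+\ell\|B\|_\op\big).
\end{equation}
In particular, when $\|M\|_\op\le1$,
\begin{equation}\label{eq:quad}
\Big|\|v+\sigma M\xi\|^2-\|v\|^2-\sigma^2\|M\|_F^2\Big|\le C\big(\sigma\sqrt\ell\,\|v\|+\sigma^2\sqrt\ell\,\|M\|_F+\sigma^2\ell\big).
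\end{equation}
Below we use $O(n^2\ell^3)$ such inequalities, all with $v,B,M$ independent of $\xi$. We work on the event that they all hold, together with the following.
\begin{enumerate}
\item[(E1)] All calls to $\Nys$ succeed, and all subsamples have $|S|\le2\pi n$.
\item[(E2)] At each stage and each $q$, more than half of the trials have $\|u_S\|^2\le10\pi\|u\|^2$.
\item[(E3)] Suppose a stage has a witness, and \eqref{eq:hyp} holds for the fixed witness, the parameters $\pi,m$ of its scale and some splitting of $u$. Then more than half of the trials at that scale satisfy the conclusion of Theorem~\ref{thm:sub}.
\end{enumerate}
The size bound in (E1) follows from Chernoff's inequality, as $\pi n\ge C_2\ell$. In (E2) and (E3), each trial qualifies independently with probability at least $0.9$, by Markov's inequality and Theorem~\ref{thm:sub} respectively. Each majority therefore fails with probability at most $e^{-6\ell}$, by Hoeffding's inequality. A union bound shows that the good event has probability at least $1-\delta$.

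\paragraph{The test statistics.}
We have $r=u+\sigma(I-H)\xi$, and $\|I-H\|_F^2\ge n-2\trace(H)\ge3n/4$. By \eqref{eq:quad},
\begin{equation}\label{eq:energy}
\Big|\|r\|^2-\sigma^2\|I-H\|_F^2-\|u\|^2\Big|\le\tfrac12\|u\|^2+C\sigma^2\sqrt{n\ell}.
\end{equation}
Consequently
\begin{equation}\label{eq:sigma}
|\hat\sigma^2-\sigma^2|\le\frac{2\|u\|^2}n+C\sigma^2\sqrt{\ell/n},\qquad
\frac{\sigma^2}2\le\hat\sigma^2\le2\sigma^2+\frac{2\|u\|^2}n .
\end{equation}
By \eqref{eq:hw}, $|r_i-u_i|\le C\sigma\sqrt\ell\le\frac12\sqrt{C_1\ell}\,\hat\sigma$ for all $i$, once $C_1$ is large. With $J=\{i:r_i^2>C_1\ell\hat\sigma^2\}$, this gives
\begin{equation}\label{eq:spike}
\tfrac14r_i^2\le u_i^2\le\tfrac94r_i^2\quad(i\in J),\qquad u_i^2\le\tfrac94C_1\ell\hat\sigma^2\quad(i\notin J).
\end{equation}
In a trial, the matrix $M=P(I-H)_{S\cdot}$ is a contraction with $\|M\|_F^2\le\min(n,Cq\ell/\epsilon)$. Applying \eqref{eq:quad} with $v=Pu_S$, and then \eqref{eq:sigma}, we obtain
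\begin{align}
\big|Q-\|Pu_S\|^2\big|&\le\tfrac12\|Pu_S\|^2+C\sigma^2\ell\sqrt{q/\epsilon}+\frac{Cq\ell}{\epsilon n}\|u\|^2\nonumber\\
&\le\tfrac12\|Pu_S\|^2+10^{-5}\pi\epsilon\big(q\sigma^2+\|u\|^2\big).\label{eq:Q}
\end{align}
The second line uses the two terms in the definition of $\pi$, with $C_2$ large.

\paragraph{A witness causes an alarm.}
Let $\lambda$ be the fixed witness, $q$ its scale and $G=G(\lambda)$. By definition and by \eqref{eq:sigma},
\begin{equation}\label{eq:G}
\epsilon\|u\|^2\le G,\qquad\epsilon(q\sigma^2+\|u\|^2)\le2G,\qquad\epsilon q\hat\sigma^2\le4G .
\end{equation}
Suppose that step 3 raises no alarm. Let $u''$ equal $u$ on $J$ and zero elsewhere, and let $u'=u-u''$. Then \eqref{eq:spike}, \eqref{eq:G} and $k\le2q$ give
\[
\|u''\|^2\le\tfrac94\cdot10^{-8}\epsilon k\hat\sigma^2\le10^{-6}G .
\]
Also $\pi G\ge\pi\epsilon q\hat\sigma^2/4\ge C_2\ell\hat\sigma^2/4\ge10^6\|u'\|_\infty^2$ for $C_2$ large, and $m\ge10^6\de(\lambda)/\epsilon\ge10^6\de(\lambda)\|u\|^2/G$. Thus \eqref{eq:hyp} holds. By (E3), \eqref{eq:Q} and \eqref{eq:G}, more than half of the trials at scale $q$ have
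\[
Q\ge\frac{\pi G}{800}-2\cdot10^{-5}\pi G>4\cdot10^{-4}\pi G\ge10^{-4}\pi\epsilon q\hat\sigma^2 .
\]
So step 4 raises an alarm.

\paragraph{Risk bound.}
Suppose that the loop ends at step 5. There is then no witness: either no alarm was raised, or $k\ge4D$ and Lemma~\ref{lem:stage}(iii) applies. In case (b) we have $k<4D$, so no alarm was raised, and \eqref{eq:energy} gives $\|u\|^2\le\epsilon\sigma^2D$ for $C_3$ large. Hence, in case (b), $G(\lambda)\le\|u\|^2\le\epsilon\sigma^2\de(\lambda)$ whenever $\de(\lambda)>D$.

It follows that one of the two parts of Theorem~\ref{thm:struct}, with $\lambda_0=\lambda_k$, applies to every $\lambda$ covered by Theorem~\ref{thm:main}. For all these $\lambda$,
\begin{equation}\label{eq:path}
\min_{\lambda'\ge\lambda_k}\risk_L(\lambda')\le(1+10\epsilon)\risk_K(\lambda)+4\epsilon\sigma^2\de(\lambda).
\end{equation}
If the loop ends at step 1, then $L=K$ and \eqref{eq:path} is immediate.

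Rounding $\lambda'$ down to a point of $\Lambda$ does not increase the bias. It changes each of the $p$ factors $\nu/(\nu+\lambda')$ by at most $1/(2p)$, and so adds at most $\sigma^2$ to the variance. It remains to analyze the selection within $\Lambda$, which has $O(n^2)$ points.

Fix $\lambda'\in\Lambda$, and write $F=H^L_{\lambda'}$ and $\risk=\risk_L(\lambda')$. Expanding the square,
\begin{align*}
\mathrm{Crit}(\lambda')-\sigma^2\|\xi\|^2-\risk
={}&2\sigma\langle(I-F)^2f,\xi\rangle+\sigma^2\big[\xi^\top(F^2-2F)\xi-\trace(F^2-2F)\big]\\
&+2(\hat\sigma^2-\sigma^2)\trace(F).
\end{align*}
By \eqref{eq:hw}, the first two terms are at most $C(\sigma\sqrt{\ell\risk}+\sigma^2\ell)$ in absolute value. The third vanishes if the loop ended at step 1. Otherwise we use
\[
\trace(F)\le\sqrt n\,\|F\|_F\le\sqrt{n\risk}/\sigma,\qquad\trace(F)\le\epsilon n,\qquad\|u\|^2=b_L(\lambda_k)\le\risk .
\]
By \eqref{eq:sigma}, the third term is then at most $4\epsilon\risk+C\sigma\sqrt{\ell\risk}$ in absolute value. So $\mathrm{Crit}(\lambda')-\sigma^2\|\xi\|^2$ is within $5\epsilon\risk+C\sigma^2\ell/\epsilon$ of $\risk$. By \eqref{eq:quad}, the same is true of $\|Fy-f\|^2$. Since $\sigma^2\|\xi\|^2$ does not depend on $\lambda'$,
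\[
\|\hat f-f\|^2\le\frac{(1+5\epsilon)^2}{1-5\epsilon}\min_{\lambda'\in\Lambda}\risk_L(\lambda')+\frac{C\sigma^2\ell}\epsilon .
\]
Together with \eqref{eq:path}, this proves \eqref{eq:oracle}.

\paragraph{The loop ends early.}
Consider a stage with $k\ge2\cdot10^9d_*/\epsilon$, and let $\lambda$ attain the minimum in Definition~\ref{def:oracle}. Then $\lambda_k\le\lambda$ by Lemma~\ref{lem:stage}(iii). Theorem~\ref{thm:struct} gives
\[
\|u\|^2\le2b_K(\lambda_k)\le2b_K(\lambda)\le2\sigma^2d_*\le10^{-9}\epsilon k\sigma^2 .
\]
By \eqref{eq:spike} and \eqref{eq:sigma}, $\sum_{i\in J}r_i^2\le4\|u\|^2\le10^{-8}\epsilon k\hat\sigma^2$, so the first test of step 3 is passed. The second is passed by \eqref{eq:energy}. By (E2) and \eqref{eq:Q}, more than half of the trials at each $q$ have
\[
Q\le16\pi\|u\|^2+10^{-5}\pi\epsilon q\sigma^2\le5\cdot10^{-5}\pi\epsilon q\sigma^2\le10^{-4}\pi\epsilon q\hat\sigma^2 .
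\]
No alarm is raised. Hence the final value of $k$ is $\tO(1+d_*)$. In case (a) it is also less than $8D$.

\paragraph{Counting operations.}
Step 2 reads $\tO(nk)$ entries. A trial reads $\tO(\pi nq)=\tO(n\sqrt q+q^2)$ entries. A stage therefore reads $\tO(nk+n\sqrt D+D^2)$ entries, and there are $O(\log n)$ stages. This proves (a). In case (b), $D=\tO(k+\sqrt n)$ and $k\le n$ at every stage, so a stage reads $\tO(nk+n^{5/4})$ entries. If step 1 reads the whole matrix, then $n=\tO(k+\sqrt n)$, which implies $n^2=\tO(nk)$. This proves (b).

Keeping all matrices in factored form, steps 2 and 6 take $\tO(nk^2)$ arithmetic operations and a trial takes $\tO(\pi nq^2)$. This gives the stated running times. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $h=\lfloor D/2\rfloor$. The hard matrices have the form
\begin{equation}\label{eq:hard}
K=UU^\top+\eta XX^\top,\qquad U,X\in\R^{n\times h},
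\end{equation}
where $U$ has i.i.d.\ standard normal entries, independent of $(X,f,y)$, and $\eta>0$ is small. The signal will lie in the range of $X$. The role of $U$ is to hide a row of $X$ until about $h$ entries in that row of $K$ have been read.

\paragraph{Hiding the rows.}
View a set $E$ of queried entries as a graph on $\{1,\dots,n\}$, with loops for diagonal entries. Its \emph{core} is the largest vertex set in which each vertex has at least $h$ neighbors other than itself. The core can only grow as entries are added. A nonempty core of size $N$ has $N\ge h+1$ and contains at least $Nh/2$ edges. The core is empty if $E$ consists of diagonal entries and fewer than $h$ columns.

When the core is empty, the corresponding entries of a generic Gram matrix of rank $h$ are known to satisfy no algebraic relation; see \cite{gs}. We need the following adaptive form of this fact.

\begin{lemma}\label{lem:mask}
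Any algorithm querying \eqref{eq:hard} can be run against a simulator that looks only at the rows of $X$ indexed by the core of the queries made so far. The simulator does not depend on the law of $(X,f,y)$. For any fixed such law, the total variation distance between the real and simulated laws of $(X,f,y,\text{queries},\text{answers},\hat f)$ tends to zero as $\eta\to0$.
\end{lemma}

\begin{proof}
Let $\mathbb Q^E_x$ be the law of the entries in $E$ given $X=x$. Let $x^E$ be $x$ with the rows outside the core of $E$ set to zero. We first show that
\begin{equation}\label{eq:tv}
\TV(\mathbb Q^E_x,\mathbb Q^E_{x^E})\to0\qquad(\eta\to0).
\end{equation}
The core is obtained by repeatedly deleting vertices with fewer than $h$ neighbors. List the other vertices in the reverse order of deletion. Each such vertex $i$ has at most $h-1$ neighbors among the core and the earlier vertices. Condition on the rows of $U$ at the core and the earlier vertices. The rows at these neighbors are almost surely linearly independent. So their inner products with $U_i$, together with $\|U_i\|^2$, have a joint density.

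By induction, given the rows of $U$ in the core, the entries of $UU^\top$ in $E$ with an endpoint outside the core have a joint density. Replacing $x$ by $x^E$ translates these entries by $\eta$ times a fixed vector, and leaves the other entries unchanged. Continuity of translation in $L^1$ and dominated convergence prove \eqref{eq:tv}.

We may assume that no query is repeated. Let $E_t$ be the set of the first $t$ queries. The simulator draws the $t$-th answer from its conditional law under $\mathbb Q^{E_t}_{x^{E_t}}$ given the earlier answers. Given $x$, $y$ and the algorithm's random choices, the real answer follows the corresponding conditional law under $\mathbb Q^{E_t}_x$.

For two joint laws, the mean distance between their conditional laws, under either marginal, is at most twice the distance between the joint laws. Couple the real and simulated runs one answer at a time. The probability that they ever differ is at most the sum of $2\,\TV(\mathbb Q^{E_t}_x,\mathbb Q^{E_t}_{x^{E_t}})$ over all $t$ and all sequences of $t$ distinct queries. This sum is finite and tends to zero by \eqref{eq:tv}. Dominated convergence over $x$ finishes the proof.
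\end{proof}

\paragraph{Two distributions of instances.}
Put $a^2=200AD/n$, which is at most $1$ for $c$ small. Draw independently $y_i,\zeta_i\sim N(0,1)$, labels $z_i$ uniform in $\{1,\dots,h\}$, and $\theta$ uniform in $\{\pm1\}^h$. Row $i$ of $X$ is $g_ie_{z_i}^\top$, where
\[
g_i=\zeta_i\quad\text{under the null},\qquad g_i=a\theta_{z_i}y_i+\zeta_i\quad\text{under the alternative}.
\]
The null is an instance with $f=0$ and $\sigma=1$. Under the alternative, Gaussian conditioning gives
\[
y=f+\sigma_1\xi,\qquad f=\frac a{1+a^2}X\theta,\qquad\sigma_1^2=\frac1{1+a^2},
\]
with $\xi$ standard normal and independent of $(U,X,\theta)$.

In both cases $K$ has rank at most $D$ and $f$ lies in its range. Letting $\lambda\to0$ shows that $d_*\le D$, and that an accurate algorithm has
\begin{equation}\label{eq:acc}
\|\hat f-f\|^2\le3AD\quad\text{with probability at least }0.9 .
\end{equation}
Choose $\eta$ so that the error in Lemma~\ref{lem:mask} is at most $1/n$ in both cases, and consider the simulated run. It sees $y$ and adaptively \emph{opens} rows of $X$. The number $N$ of opened rows is the size of the final core. Below, $o(1)$ refers to $n\to\infty$.

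\paragraph{Part 1.}
Under the alternative, $f_i=(a^2y_i+a\theta_{z_i}\zeta_i)/(1+a^2)$. Condition on $y$, $z$, $\theta$ and the entire simulated run. The $\zeta_i$ of unopened rows remain independent standard normal variables. A noncentral chi-squared variable dominates the central one. So if $N\le n/2$, then $\|\hat f-f\|^2$ stochastically dominates $\frac{a^2}4\chi^2_{\lceil n/2\rceil}$. With probability $1-o(1)$, the latter exceeds $na^2/16>3AD$.

By \eqref{eq:acc}, $N>n/2$ with probability at least $0.9-o(1)$, and then at least $nh/4$ entries are read. Averaging gives a fixed pair $(K,f)$ with this property.

\paragraph{Part 2.}
Put $\tau=2a\sqrt{\log n}$. Let $N_0=\lfloor\sqrt h/(100\tau^2)\rfloor$ if $\tau^2\sqrt h\le1$, and $N_0=0$ otherwise. Consider the event
\[
\mathcal E=\{N\le N_0,\ \|\hat f\|^2\le3AD\}.
\]
Under the alternative, $\|f\|^2\ge na^2/4=50AD$ with probability $1-o(1)$. Thus \eqref{eq:acc} gives $\prob_1(\mathcal E)\le0.1+o(1)$.

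The vector $y$ has the same law in both cases, is independent of $\theta$, and satisfies $\max_i|ay_i|\le\tau$ with probability $1-o(1)$. For such $y$, the first $N_0$ opened rows can be generated from $N_0$ pairs $(z,w)$ that are i.i.d.\ given $\theta$. Here $z$ is uniform, and $w\sim N(0,1)$ under the null while $w\sim N(\tau\theta_z,1)$ under the alternative. Indeed, when row $i$ is opened, take the next pair and set
\[
z_i=z,\qquad g_i=\frac{ay_i}\tau\,w+\sqrt{1-(ay_i/\tau)^2}\;\zeta',
\]
with a fresh standard normal $\zeta'$. This rule is the same in both cases.

We bound the $\chi^2$ divergence between the two laws of these pairs by the usual second moment calculation \cite{itv,pan}. With $\theta'$ an independent copy of $\theta$,
\[
1+\chi^2=\ex\Big(\cosh\tau^2+\frac{\langle\theta,\theta'\rangle}h\sinh\tau^2\Big)^{N_0}
\le\exp\Big(\frac{N_0\tau^4}2+\frac{N_0^2\tau^4}{2h}\Big)\le e^{0.006}.
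\]
Their total variation distance is at most $\frac12\sqrt{\chi^2}\le0.04$. Hence $\prob_0(\mathcal E)\le0.14+o(1)$.

If the algorithm is given $\sigma$, we give it $\sigma_1$ in both cases and change the null to $y\sim N(0,\sigma_1^2I)$. By Pinsker's inequality, this changes probabilities by at most $a^2\sqrt n=200AD/\sqrt n$. That is at most $0.05$ when $D\le c\sqrt n$ and $c$ is small.

In either setting, \eqref{eq:acc} under the null gives $\prob_0(N\le N_0)\le0.29+o(1)$. So there is a fixed $K$ for which, with probability at least $1/2$, the core has more than $N_0$ vertices. A column algorithm has then read at least $h$ columns, and any algorithm has read at least
\[
\frac h2\max(N_0+1,\,h+1)
\]
entries. Recall that $\tau^2=800AD\log n/n$. If $\tau^2\sqrt h\le1$, this count is at least $c(n\sqrt D/\log n+D^2)$. Otherwise $n\sqrt D/\log n\le800AD^2$, and the same bound follows from the term $h(h+1)/2$. \qed

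\section{Proof of Theorem~\ref{thm:poly}}

\paragraph{Part 1.}
On $\mathcal C_\alpha$, for every $t>0$,
\[
\de(nt)\le\sum_j\min(1,j^{-1/\gamma}/t)\le\frac{t^{-\gamma}}{1-\gamma},\qquad
b_K(nt)\le n\sup_{x\ge0}\frac{t^2x^{2\alpha}}{(x+t)^2}\le nt^{2\alpha}.
\]
At $t=n^{-1/(2\alpha+\gamma)}$, both quantities are at most $D_\alpha/(1-\gamma)$. In particular $d_*=O(D_\alpha)$.

Run case (a) of the algorithm with $\epsilon=\delta=1/10$ and $D=D_{1/2}/(1-\gamma)$. This cap lies in $[k_0,D_{\max}]$ for large $n$, and it admits $\lambda=nt$ for every $\alpha\in[1/2,1]$. By Theorem~\ref{thm:main}, the error is $O(D_\alpha)$. Moreover $D^2=O(n)$ and
\[
\sqrt D=O\big(n^{\gamma/(2+2\gamma)}\big)=O(D_\alpha),
\]
because $2\alpha+\gamma\le2+2\gamma$. The cost is therefore $\tO(nD_\alpha)$.

\paragraph{Part 2.}
As in the lower bounds for sequential stopping in \cite{bhr}, we hide the signal in one direction that the algorithm has not yet seen. Let $h=\lfloor cD_{1/2}\rfloor$ for a small constant $c$, and let $a^2=h^{1-1/\gamma}/2$. Draw independent uniform labels $z_i\in\{1,\dots,h\}$ and signs $s_i$, and set
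\[
K_{ij}=a^2s_is_j\mathbf 1\{z_i=z_j\}.
\]
Under the null, $f=0$. Under the alternative, $f_i=as_i\mathbf 1\{z_i=z_*\}$ for an independent uniform label $z_*$. In both cases $\sigma=1$.

With probability $1-o(1)$, each label occurs between $n/(2h)$ and $2n/h$ times. Then the $h$ nonzero eigenvalues of $K/n$ are at most $h^{-1/\gamma}$, so the null instance belongs to every $\mathcal C_\alpha$. Under the alternative, $f$ is an eigenvector of $K$ with eigenvalue $\|f\|^2$. Hence $f=(K/n)^{1/2}w$ with $\|w\|^2=n$, and the instance belongs to $\mathcal C_{1/2}$. Also $\|f\|^2\ge nh^{-1/\gamma}/4\ge9AD_{1/2}$ for $c$ small.

Let $T=\lfloor h/10\rfloor$, and let $\mathcal E$ be the event that at most $T$ columns are read and $\|\hat f\|^2\le AD_{1/2}$. Accuracy gives $\prob_1(\mathcal E)\le0.1+o(1)$.

The diagonal of $K$ is constant and carries no information. We strengthen a query to column $i$ so that it reveals $z_i$, all indices with that label, and their signs. To study $\mathcal E$, we may assume that exactly $T$ queries are made, each at an unrevealed index. (Unrevealed indices remain with probability $1-o(1)$.) Let $V_t$ be the set of unrevealed indices after $t$ queries.

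Under the null, given $y$ and the history, the pairs $(z_i,s_i)$ for $i\in V_t$ are independent and uniform over the $h-t$ remaining labels and the two signs. If $z_*$ is one of the labels remaining at time $T$, the likelihood ratio of $y$ and the history is therefore
\[
W=\prod_{i\in V_T}\Big(1+\frac{v_i}{h-T}\Big),\qquad v_i=e^{-a^2/2}\cosh(ay_i)-1 .
\]
Averaging over $z_*$ gives $\prob_1(\mathcal E)\ge0.9\,\ex_0[W\mathbf 1_{\mathcal E}]$.

We claim that $W\to1$ in probability under the null. We have $\ex_0v_i=0$ and $\ex_0v_i^2=\cosh(a^2)-1\le a^4$. Since $\gamma<1$, both $a^2\log n$ and $na^4/h^2=O(n^{(\gamma-1)/(1+\gamma)})$ tend to zero. Consequently,
\[
\max_i|v_i|,\qquad\omega:=\frac1{h^2}\sum_iv_i^2,\qquad\frac1h\sum_iv_i
\]
all tend to zero in probability.

Let $Y_t=\sum_{i\in V_t}v_i/(h-t)$. A query at $i\in V_t$ removes $i$, and removes each other element of $V_t$ independently with probability $1/(h-t)$. So, given $y$ and the history, $Y_{t+1}-Y_t$ has mean $-v_i/(h-t)$ and variance $O(\omega/h)$. Given $y$, the difference $Y_T-Y_0$ is thus a drift of size $O(\max_i|v_i|)$ plus a martingale of variance $O(\omega)$. Hence $Y_T\to0$ and $\log W=Y_T+O(\omega)\to0$ in probability, as claimed.

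It follows that $\prob_0(\mathcal E)\le1/9+o(1)$. By accuracy under the null, the probability of reading at most $T$ columns is then at most $1/9+0.1+o(1)$. Averaging over $K$ gives an instance with $f=0$, belonging to all the classes $\mathcal C_\alpha$, on which more than $T=\Omega(D_{1/2})$ columns are read with probability at least $1/2$. \qed

\end{document}
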